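# The Number of Integer Variables in Mixed-Integer Reformulations of Two-Stage Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hupp, Kapolke, Liers, Martin and Weismantel reformulate a two-stage assignment problem from runway scheduling in order to save integer variables. We determine how much any reformulation can save. Consider $n$ aircraft, $3n$ time windows of capacity one, and $N$ scenarios. All assignments are allowed, and no aircraft may be rescheduled by more than $d$ windows, where $1\le d\le n$. We prove that every mixed-integer linear or semidefinite extended formulation of size at most $2^t$ has
$$\Omega\big(n\cdot\min\{N\log(d+1),\ \log(n/t)\}\big)$$
integer variables, provided that $1\le t\le cn$ for a small constant $c$. The integer variables may be unbounded and the coefficients are arbitrary. Linear formulations with binary variables match this bound for all sizes between a polynomial in $nN$ and $2^{n^{1-\alpha}}$, for any fixed $\alpha>0$. For one scenario they match it up to size $2^{cn}$. We also show that $\Theta(n\log n)$ integer variables are necessary and sufficient for polynomial-size formulations of axial three-index assignment and, in the worst case, of multiple knapsack and capacitated vehicle routing.

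*Keywords:* mixed-integer programming reformulation, extended formulation, two-stage assignment, lower bounds, runway utilization

## 1. Introduction

The number of integer variables in a mixed-integer program depends on the model as well as on the problem. Bader et al. [2] reduce it by affine TU decompositions, and Paat et al. [3] study its minimum for a given linear relaxation. Hupp et al. [1] apply such reformulations to runway scheduling. Aircraft are assigned to time windows in a first stage, and again in each of $N$ scenarios. In their most realistic model, the *classic RunOPT*, a resource constraint limits how far each aircraft can be moved. For one scenario and unit capacities, they show that one integer variable per feasible pair of an aircraft and a window suffices. This raises the question of how many are needed when there is no restriction on the modeling technique.

To make this precise, a *formulation* of a polytope $P$ with $k$ *integer variables* consists of a convex set $Q$ and affine maps $\pi,\zeta$ such that
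$$P=\operatorname{conv}\{\pi(w): w\in Q,\ \zeta(w)\in\mathbb Z^k\}. \tag{1}$$
In a *linear* formulation, $Q$ is a polyhedron and the *size* is its number of inequalities. In a *semidefinite* formulation, $Q$ is a spectrahedron and the size is the order of its matrix inequality. Equations and additional variables are free. A formulation of $P$ gives one of every face and every affine image of $P$, with the same size and the same $k$.

The first lower bounds in this model are due to Hildebrand et al. [4]. Cevallos et al. [5] showed that small linear formulations of the matching, cut and traveling salesman polytopes on $n$ nodes need $\Omega(n/\log n)$ integer variables. Schade et al. [6] obtained $\Omega(n/\log^2n)$ for stable set and knapsack. The arguments in [5, 6] turn a formulation into one linear program that approximates the whole polytope. They therefore cannot give more than the logarithm of its extension complexity. For two-stage assignment with $n$ aircraft, $3n$ windows and one scenario, this logarithm is $O(n)$.

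The contribution of this paper is a lower bound that passes this limit. Take $n$ aircraft, $3n$ windows of capacity one, complete bipartite graphs, and a rescheduling distance $1\le d\le n$. Fix $\alpha>0$. For every size bound between a polynomial in $nN$ and $2^{n^{1-\alpha}}$, we show that the least number of integer variables is
$$\Theta\big(n\cdot\min\{N\log(d+1),\ \log n\}\big). \tag{2}$$
Thus each scenario costs of the order of $\log(d+1)$ integer variables per aircraft, until it becomes cheaper to encode the first stage in binary. For $N=1$ we also determine what larger formulations can gain. At size $2^t$, with $C\log n\le t\le cn$, the least number is
$$\Theta\big(n\log(1+\min\{d,\ n/t\})\big). \tag{3}$$
To our knowledge, these are the first bounds for general integer variables that exceed the logarithm of the extension complexity by an unbounded factor for a standard combinatorial problem.

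The proof uses two recent theorems. A result of Luo [7] lets us split the schedules into $2^{O(k)}$ classes, on each of which integrality can be dropped at a small error. Pelleriti and Pokutta [8] provide a sparse system of parity equations that has no small approximate linear or semidefinite formulation. Our main step is to find this system inside a single class. The class is an arbitrary set, and it may contain only an $n^{-\Omega(n)}$ fraction of all schedules. For this step we combine the container method [10, 11, 12], dependent random choice [13], and a theorem of Cibulka [9] on permutations.

Section 2 collects the tools that apply to general formulations. Section 3 introduces the model, states the bounds, and constructs the formulations. Section 4 proves the lower bound. Section 5 treats three other resource-constrained assignment problems. Logarithms are binary, and all constants are absolute unless stated otherwise.

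## 2. Affine Sections of Formulations and a Hard Polytope

Call a finite nonempty set $A\subseteq\mathbb Z^k$ *thick* if every translate of $\frac13\operatorname{conv}(A)$ that lies in $\operatorname{aff}(A)$ contains an integer point.

**Theorem 2.1** (Luo [7, Sections 2.1–2.2 and Theorem 5.1])**.** *There is a constant $C_0$ such that every finite subset of $\mathbb Z^k$ can be partitioned into at most $C_0^k$ thick sets.*

In [7] this appears as a search tree on a given finite set of candidates. A node splits its candidates by the values of certain "free" linear functions, and the tree has $2^{O(k)}$ nodes. If no function is free, Theorem 5.1 there says that the candidates are thick. The parts in Theorem 2.1 are the leaves.

The next lemma follows the idea of [5] to replace integrality by affine sections, with Theorem 2.1 in place of the flatness theorem.

**Lemma 2.2.** *Let $(Q,\pi,\zeta)$ be a formulation of $P$ with $k$ integer variables, let $q\in\mathbb N$, and put $\delta=1/(3q)$. The vertices of $P$ can be partitioned into at most $(C_0q)^k$ classes such that each class $W$ has an affine subspace $\Lambda$ with the following properties.*

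*a) $W\subseteq\pi(Q\cap\Lambda)$.*

*b) For every $y\in\pi(Q\cap\Lambda)$ there is $y'\in P$ with $(1-\delta)y+\delta y'\in P$.*

*Proof.* By (1), every vertex $v$ has a lift $w_v\in Q$ with $\pi(w_v)=v$ and $z_v=\zeta(w_v)\in\mathbb Z^k$. For each residue $r$ modulo $q$, apply Theorem 2.1 to the points $(z_v-r)/q$ with $z_v\equiv r$. For a thick part $A$, put
$$W=\{v: z_v\in r+qA\},\qquad \Lambda=\zeta^{-1}(\operatorname{aff}(r+qA)).$$
Then a) holds.

Let $w\in Q\cap\Lambda$. The set $(1-\delta)\zeta(w)+\delta\operatorname{conv}(r+qA)$ is a translate of $\frac13\operatorname{conv}(A)$. It lies in $\operatorname{aff}(r+qA)$, which is an integer translate of $\operatorname{aff}(A)$. Hence it contains an integer point. So there is a convex combination $w'$ of the lifts $w_v$, $v\in W$, for which $\zeta((1-\delta)w+\delta w')$ is integral. Now b) follows from (1) with $y'=\pi(w')$. □

The second tool is the following statement, which is the case $\Delta=1/4$, $\eta=1/8$ of the cited theorem.

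**Theorem 2.3** (Pelleriti and Pokutta [8, Main Theorem 2])**.** *There are $L\in\mathbb N$ and $c_0>0$ such that, for every sufficiently large multiple $m$ of $L$, there exist $M\in\mathbb F_2^{m\times 3m/L}$ and $f\in\mathbb F_2^m$ with the following properties.*

*a) $M$ has three ones in each row and $L$ ones in each column. Every vector $Mu$ differs from $f$ in more than $m/4$ entries.*

*b) Let $Q$ be a polyhedron or spectrahedron with a point $w_u$ for each $u\in\mathbb F_2^{3m/L}$. Suppose that for each $f'\in f+\operatorname{im}M$ some affine function is at least $m/8$ on $Q$ and equals, at every $w_u$, the Hamming distance between $f'$ and $Mu$. Then $Q$ has size at least $2^{c_0m}$.*

We view the vectors $Mu$ as points of $\{0,1\}^m$ and write $H$ for their convex hull. Distances in $\mathbb R^m$ refer to the $\ell_1$-norm. Put $c_1=c_0/2$. Call $m$ *admissible* if Theorem 2.3 applies and $2^{c_0m}\ge 2^{c_1m}+2m+1$. All large multiples of $L$ are admissible.

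**Lemma 2.4.** *Let $m$ be admissible, and let $Y\subseteq\mathbb R^m$ be an affine image of a polyhedron or spectrahedron $Q$. Suppose that every $Mu$ is within distance $m/16$ of a point of $Y$, and every point of $Y$ is within distance $m/16$ of $H$. Then $Q$ has size at least $2^{c_1m}$.*

*Proof.* Add to $Y$ the $\ell_1$-ball of radius $m/16$, which costs $2m+1$ inequalities. The sum contains all $Mu$ and lies within distance $m/8$ of $H$. For $f'\in f+\operatorname{im}M$, consider
$$y\mapsto\sum_{j:f'_j=0}y_j+\sum_{j:f'_j=1}(1-y_j).$$
This function gives the Hamming distance to $f'$ at each $Mu$. It exceeds $m/4$ on $H$ and is $1$-Lipschitz, so it is at least $m/8$ on the sum. Apply Theorem 2.3. □

## 3. Two-Stage Assignment with Bounded Rescheduling

Let $I=[n]$ be the set of aircraft and $J=[3n]$ the set of windows. Stage $0$ is the first stage, and stages $1,\dots,N$ are the scenarios. A *schedule* is a binary solution of
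$$\sum_{j\in J}x^s_{ij}=1,\qquad \sum_{i\in I}x^s_{ij}\le1,\qquad i\in I,\ j\in J,\ s=0,\dots,N, \tag{4}$$
$$\pm\sum_{j\in J}j\,(x^0_{ij}-x^s_{ij})\le d,\qquad i\in I,\ s=1,\dots,N. \tag{5}$$
Let $\mathcal P(n,N,d)$ be the convex hull of all schedules. This is the classic RunOPT of [1] with complete bipartite graphs and unit capacities. For $N=1$, the reformulation in [1, Theorem 3.2] has $3n^2$ integer variables on this instance.

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all $N\ge1$, $1\le d\le n$ and $1\le t\le cn$. Every linear or semidefinite formulation of $\mathcal P(n,N,d)$ of size at most $2^t$ has at least*
$$c\,n\cdot\min\{N\log(d+1),\ \log(n/t)\}$$
*integer variables.*

**Theorem 3.2.** *Let $n\ge2$ and $1\le d\le n$.*

*a) $\mathcal P(n,N,d)$ has a linear formulation of size polynomial in $nN$ with $O(n\min\{N\log(d+1),\log n\})$ binary variables.*

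*b) There is a constant $C$ such that, for $C\log n\le t\le n/2$, the polytope $\mathcal P(n,1,d)$ has a linear formulation of size at most $2^t$ with $O(n\log(n/t))$ binary variables.*

Together, the two theorems give (2) and (3).

### 3.1. Formulations with Few Integer Variables

We use the standard logarithmic encoding, see [14]. Given a probability vector with $\ell$ entries, attach distinct words in $\{0,1\}^{\lceil\log\ell\rceil}$ to the entries. The average word is integral if and only if the vector is a unit vector. We say that we *encode* the vector when we impose this integrality.

*Proof of Theorem 3.2.* All formulations below include (4) and nonnegativity.

a) For the bound $O(n\log n)$, encode $(x^0_{ij})_{j\in J}$ for each aircraft $i$. Replace (5) by
$$x^s_{ij}\le\sum_{j':|j'-j|\le d}x^0_{ij'}.$$
Once $x^0$ is fixed and integral, each scenario ranges over a face of a bipartite matching polytope, and all its integer points satisfy (5).

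For the bound $O(nN\log(d+1))$, introduce $y^s_{ijj'}\ge0$ for $s\ge1$ and $|j-j'|\le d$, with
$$\sum_{j'}y^s_{ijj'}=x^0_{ij},\qquad \sum_jy^s_{ijj'}=x^s_{ij'}.$$
For each $j$ and $s$, the numbers $\sum_iy^s_{ijj'}$ and $1-\sum_ix^0_{ij}$ form a probability vector with at most $2d+2$ entries. Encode it.

Now fix the integer variables. Each first-stage window is either empty, or full with one successor in each scenario. By (4), the successors in a scenario are distinct. They determine $x^s$ as a linear function of $x^0$. Finally, $x^0$ is a doubly stochastic matrix between the aircraft and the full windows. Decomposing it into permutation matrices decomposes $x$ into schedules.

b) Put $r=\lfloor t/(64\log(n/t))\rfloor\ge1$ and divide the aircraft into $\lceil n/r\rceil$ ordered groups of size at most $r$. Each group gets an acyclic network whose paths are the schedules of that group. A node records the two sets of windows used so far, and an arc assigns the next aircraft to two new windows at distance at most $d$. Express $x$ through a unit flow in each network. The total size is at most $n^{O(1)}(3en/r)^{2r}\le2^t$.

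For each stage and window, encode the vector that lists its use by each group and its unused capacity. This takes $O(n\log(n/r))=O(n\log(n/t))$ binary variables. Once they are fixed, different groups use disjoint windows in each stage. Hence any choice of one path from the flow decomposition of each group is a schedule. □

The network for a single group of all $n$ aircraft needs no integer variables. So $\mathcal P(n,1,d)$ has extension complexity $2^{O(n)}$, as claimed in the introduction.

### 3.2. Block Schedules

The lower bound is proved for a more symmetric polytope. Let $h\ge2$ and $p=Bh$. There are $p$ aircraft, and each of the stages $0,\dots,N$ has windows $(\beta,a)\in[B]\times[h]$. We call $\beta$ the *block* of the window. A *block schedule* assigns the aircraft bijectively to the windows in each stage, so that every aircraft has the same block in all stages. Let $\mathcal B(B,h,N)$ be the convex hull of the block schedules.

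**Lemma 3.3.** *Let $d\le n$, $2\le h\le\min\{d+1,n\}$, $B=\lfloor n/h\rfloor$ and $1\le N'\le N$. Then $\mathcal B(B,h,N')$ is a projection of a face of $\mathcal P(n,N,d)$.*

*Proof.* Identify $(\beta,a)$ with window $2h(\beta-1)+a$ in stage $0$, and with window $2h(\beta-1)+a+d+1-h$ in the scenarios. Restrict the first $p$ aircraft to these windows. Fix each aircraft $i>p$ to window $p+i$ in stage $0$ and to window $p+i+d$ in the scenarios. These conditions set variables to zero, so they define a face.

A move within a block changes the window by an amount in $[d+2-2h,d]\subseteq[-d,d]$. A move to a higher block changes it by at least $d+2$ and is forbidden. Every block is full in every stage, so no aircraft moves to a lower block either. Project onto the first $p$ aircraft and the stages $0,\dots,N'$. □

**Theorem 3.4.** *There are constants $K_0,C_2,c_2>0$ with the following property. Let $K=h^N\ge K_0$, $t\ge1$ and $B\ge C_2K^{400}t$. Then every linear or semidefinite formulation of $\mathcal B(B,h,N)$ of size at most $2^t$ has at least $c_2Bh\log K$ integer variables.*

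## 4. Proof of the Lower Bound

Fix an admissible $m$ and the matrix $M$ of Theorem 2.3. We first express the equations of $M$ through exchanges of windows between pairs of aircraft. We then find these exchanges in every sufficiently dense set of block schedules.

### 4.1. A System of Switches

A *label* $(j,\alpha)$ consists of a row $j$ of $M$ and an assignment $\alpha$ to its three variables. As in [15], two labels of different rows *conflict* if they disagree on a variable. Each label has at most $24L$ conflicts.

We construct *agents* and *switches*. A switch has two *sides*, numbered $0$ and $1$, and each side is a pair of agents. The *options* of an agent are the sides that contain it. Some agents are called *dummies*.

- Each row $j$ has a *main agent*. For each label $(j,\alpha)$, take a complete binary tree of depth $\lceil\log(24L)\rceil$. Its root is the main agent of $j$, and its other nodes are new agents.
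- Each inner node $g$ of each tree gets a switch. Side $0$ consists of $g$ and a new dummy. Side $1$ consists of the two children of $g$.
- Each conflicting pair of labels gets a switch. Choose a previously unused leaf in each of the two trees. Each side consists of one of these leaves and a new dummy.
- Leaves that remain unused are declared dummies.

The eight options of a main agent correspond to the labels of its row. We need four properties.

**(S1)** There are at most $C_1m$ agents and at most $C_1m$ switches, for an integer constant $C_1$. Each agent has at most eight options.

**(S2)** Let $\Gamma$ be the graph on the agents whose edges are the sides. Its components are stars with eight edges and paths with at most three edges. The two sides of a switch lie in different components. We fix a proper $2$-coloring of $\Gamma$ and order each side by color.

**(S3)** For each assignment $u$, define a set $S(u)$ of sides. In a tree whose label agrees with $u$, take side $0$ at every inner node, together with the sides of its leaves in conflict switches. In every other tree, take side $1$ at every inner node. The sides in $S(u)$ are pairwise disjoint, belong to different switches, and cover all agents other than dummies.

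**(S4)** Suppose that some agents take one option each, and no switch has both sides taken. Let $Z$ be the set of non-dummy agents that take none. Then there is $u$ such that, for all but $|Z|$ rows, the main agent takes the option whose label agrees with $u$.

The first three properties follow from the construction. For (S4), consider a row whose trees avoid $Z$, and the tree of the label taken by its main agent. The root takes side $0$, so its children must take their other options. The same holds at each level, and so all non-dummy leaves take their sides in conflict switches. The labels taken in such rows are therefore pairwise free of conflicts, and they extend to an assignment $u$.

We now place this system in the block polytope. A *site* is a tuple
$$\xi=(\beta,s,a,a',b,b')\in[B]\times[N]\times[h]^4\quad\text{with } a\ne a',\ b\ne b'.$$
Its *mirror* $\bar\xi$ is obtained by exchanging $b$ and $b'$. Let $\Xi$ be the set of sites. A *piece* is an element $(i,i',\xi)$ of $\Omega=[p]^2\times\Xi$. A block schedule *contains* this piece if

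- aircraft $i$ uses $(\beta,a)$ in stage $0$ and $(\beta,b)$ in stage $s$, and
- aircraft $i'$ uses $(\beta,a')$ in stage $0$ and $(\beta,b')$ in stage $s$.

An *embedding* assigns an aircraft $\varphi(g)$ to each agent $g$ and a site $\xi_X$ to each switch $X$. It need not be injective. The piece of a side $(g,g')$ of $X$ is $(\varphi(g),\varphi(g'),\xi_X)$ for side $0$ and $(\varphi(g),\varphi(g'),\bar\xi_X)$ for side $1$. Thus each option of $g$ prescribes two windows to $\varphi(g)$, one in stage $0$ and one in a scenario. An agent is *spoiled* if two of its options lie in the same block.

Put $\gamma=1/160$. An embedding is *good* for a set $V$ of block schedules if at most $\gamma m$ agents are spoiled and, for every $u$, some schedule in $V$ contains the pieces of all but $\gamma m$ sides of $S(u)$.

**Lemma 4.1.** *Take a formulation of $\mathcal B(B,h,N)$ of size at most $2^t$, and apply Lemma 2.2 with $q=22(C_1+1)$. If some embedding is good for the union of $\nu$ classes, then $\nu(2^t+2)\ge2^{c_1m}$.*

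*Proof.* Write $\mathcal B=\mathcal B(B,h,N)$. For an unspoiled non-dummy agent $g$, let $F_g(x)$ be the sum, over its options, of the two variables prescribed by the option. In a block schedule, $\varphi(g)$ stays in one block, so at most one option contributes. Hence $F_g(x)\in\{0,1,2\}$. If $F_g(x)=2$, we say that $g$ takes that option. Summing over these agents, put
$$D(x)=\sum_g(2-F_g(x)).$$
Then $0\le D\le2C_1m$ on $\mathcal B$.

Next define a linear map $\rho$ into $\mathbb R^m$. If the main agent of row $j$ is spoiled, put $\rho_j=0$. Otherwise, let $\rho_j(x)$ be the sum of the first-stage variables prescribed by its options $(j,\alpha)$ with $\alpha$ of odd parity. Then $\rho(\mathcal B)\subseteq[0,1]^m$.

Two prescriptions from opposite sides of a switch agree in exactly one of their two windows. One aircraft cannot follow both, and neither can two different aircraft. So (S4) applies to every block schedule $x$, with $|Z|\le D(x)+\gamma m$. By convexity,
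$$\operatorname{dist}(\rho(x),H)\le D(x)+\gamma m\qquad\text{for all }x\in\mathcal B. \tag{6}$$

For each of the $\nu$ classes, with subspace $\Lambda$, put
$$Q'=\{w\in Q\cap\Lambda: D(\pi(w))\le4\gamma m\}.$$
A schedule $x$ that contains all but $\gamma m$ pieces of $S(u)$ satisfies $D(x)\le4\gamma m$ and $\|\rho(x)-Mu\|_1\le2\gamma m$. Hence each $Mu$ is within distance $m/16$ of a point in one of the sets $\rho(\pi(Q'))$.

Conversely, let $y\in\pi(Q')$. Lemma 2.2 gives $y'\in\mathcal B$ with $y''=(1-\delta)y+\delta y'\in\mathcal B$. We have
$$D(y'')\le4\gamma m+2\delta C_1m,\qquad y-y''=\tfrac{\delta}{1-\delta}(y''-y').$$
The second relation gives $\|\rho(y)-\rho(y'')\|_1\le2\delta m$. With (6), we obtain
$$\operatorname{dist}(\rho(y),H)\le5\gamma m+2\delta(C_1+1)m\le m/16.$$

Let $Y$ be the convex hull of the nonempty sets $\rho(\pi(Q'))$. As in disjunctive programming [16], homogenize the description of each such $Q'$ with a nonnegative multiplier, and require the multipliers to sum to one. This has size at most $\nu(2^t+2)$. Its image is exactly $Y$: the sets $\rho(\pi(Q'))$ are bounded, so recession directions are mapped to zero. Apply Lemma 2.4. □

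### 4.2. Embedding the Switches in a Dense Set of Schedules

Two permutations $\tau,\tau'$ of $[h]$ have a *reverse* if $\tau(a)=\tau'(a')$ and $\tau(a')=\tau'(a)$ for some $a\ne a'$. A set of permutations is *reverse-free* if no two members have a reverse. Cibulka [9, Theorem 1.1] proved that such a set has at most $h^{h/2+O(h/\log h)}$ members. Moreover, the symmetric group $\mathfrak S_h$ is not reverse-free for any $h\ge2$. Hence there is a constant $\varepsilon>0$ such that
$$\text{every reverse-free subset of }\mathfrak S_h\text{ has density at most }h^{-30\varepsilon h},\qquad h\ge2. \tag{7}$$

**Proposition 4.2.** *There is a constant $K_0\ge4$ with the following property. Let $K=h^N\ge K_0$ and $B\ge K^{400}m$. If $W$ contains at least a $K^{-\varepsilon p}$ fraction of all block schedules, then some embedding is good for $W$.*

For the rest of this subsection we assume these hypotheses, with $K_0$ sufficiently large, and put
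$$\ell_0=C_1m,\qquad\theta=K^{-10},\qquad\eta=K^{-366}.$$
We identify a block schedule with the set of pieces it contains. A set $F$ of pieces is *extendable* if it is contained in a member of $W$.

Call $R\subseteq\Omega$ *$0$-safe at $F$* if $F$ is extendable. Call it *$(\ell+1)$-safe at $F$* if $F$ is extendable and $R$ is $\ell$-safe at $F\cup\{\omega\}$ for all but at most $\eta|\Omega|$ pieces $\omega\in R$. In other words, pieces from $R$ can be added one at a time, with few exceptions at each step. A piece $(i,i',\xi)$ is *switchable in $R$* if both it and $(i,i',\bar\xi)$ belong to $R$.

**Lemma 4.3.** *There is a set $R\subseteq\Omega$ that is $\ell_0$-safe at $\emptyset$ and has at least $\theta|\Omega|$ switchable pieces.*

*Proof.* *Step 1: a safe container for each schedule.* Fix an order of $\Omega$. For $\sigma\in W$, start with $R=\Omega$ and $T=\emptyset$. As long as $R$ is not $\ell_0$-safe at $\emptyset$, perform the following round.

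Set $F=\emptyset$ and $\ell=\ell_0$. We maintain that $F\subseteq\sigma$ and that $R$ is not $\ell$-safe at $F$. Since $F$ is extendable, we have $\ell\ge1$, and the set
$$E=\{\omega\in R: R\text{ is not }(\ell-1)\text{-safe at }F\cup\{\omega\}\}$$
has more than $\eta|\Omega|$ elements. If $\sigma$ meets $E$, add the first element of $\sigma\cap E$ to both $F$ and $T$, decrease $\ell$ by one, and repeat. Otherwise, delete $E$ from $R$ and end the round.

There are at most $1/\eta$ rounds. At the end, $R$ is $\ell_0$-safe at $\emptyset$, we have $T\subseteq\sigma\subseteq R$, and
$$|T|\le\ell_0/\eta\le B/(3K).$$
The final set $T$ determines $R$. Indeed, at every step $T\cap E$ is empty exactly when $\sigma\cap E$ is, and otherwise the two sets have the same first element.

*Step 2: many schedules share a container.* Describe each block of a schedule by a *letter* in $\Sigma=[p]^h\times\mathfrak S_h^N$. The letter lists the aircraft of the block in first-stage order, together with the permutation of windows in each scenario. There are $p!\,(h!)^{BN}\ge e^{-p}|\Sigma|^B$ block schedules. So $W$ has density at least $e^{-p}K^{-\varepsilon p}$ in $\Sigma^B$.

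The *shape* of $T$ is the set of tuples $(\beta,s,a,a')$ of its pieces. The number of possible shapes is at most
$$\sum_{j\le B/(3K)}\binom{BNh^2}{j}\le(Nh^2)^{B/(3K)}\Big(1+\frac1{Nh^2}\Big)^{BNh^2}\le e^{2B}\le e^p,$$
where we used $Nh^2\le K^3$. Fix a most frequent shape. It touches at most $B/2$ blocks, and the letters in these blocks determine $T$. By averaging over these letters, we obtain a set $W'\subseteq W$ with a common $T$, and hence a common $R$. Its density among the words on the untouched blocks is at least $e^{-2p}K^{-\varepsilon p}\ge K^{-2\varepsilon hB}$.

Let $\Sigma_\beta$ be the set of letters that $W'$ uses in an untouched block $\beta$. The product of the densities of these sets is at least $K^{-2\varepsilon hB}$. Hence at least $B/4$ of them have density at least $K^{-8\varepsilon h}$.

*Step 3: switchable pieces in one block.* Fix such a block $\beta$. Let $G_\beta\subseteq[p]^2$ consist of the pairs that form a switchable piece with some site in $\beta$. We claim that $G_\beta$ has density at least $1/(h^2K)$. Suppose not.

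Call a list $\iota\in[p]^h$ *heavy* if its fiber $\{\tau\in\mathfrak S_h^N:(\iota,\tau)\in\Sigma_\beta\}$ has density at least $K^{-9\varepsilon h}$. Heavy lists have density at least $K^{-8\varepsilon h}-K^{-9\varepsilon h}\ge K^{-9\varepsilon h}$.

For a list $\iota$, *mark* the pairs of distinct positions $(a,a')$ with $(\iota_a,\iota_{a'})\in G_\beta$. Put $r=\lceil10\varepsilon h\rceil$. A uniform list has $r$ disjoint marked pairs with probability at most
$$h^{2r}(h^2K)^{-r}\le K^{-10\varepsilon h}.$$
So some heavy list has fewer than $r$ disjoint marked pairs. For this list, a maximal family of disjoint marked pairs covers fewer than $20\varepsilon h$ positions, and these positions meet every marked pair.

Split the fiber of the list according to the values of all $N$ permutations at these positions. There are at most $K^{20\varepsilon h}$ parts, so one has density at least $K^{-29\varepsilon h}$ in $\mathfrak S_h^N$. If all its $N$ coordinate projections were reverse-free, its density would be at most $K^{-30\varepsilon h}$ by (7). Hence two of its members have a reverse in some scenario, at positions $a,a'$ that were not fixed.

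The two corresponding pieces occur in schedules of $W'$, so both lie in $R$. They have the same aircraft and mirrored sites. Thus $(a,a')$ is marked, a contradiction.

Summing over the blocks gives at least $Bp^2/(4h^2K)$ switchable pieces. Since $|\Omega|\le p^2BNh^4$, their density is at least $1/(4h^6NK)\ge\theta$. □

*Proof of Proposition 4.2.* Take $R$ from Lemma 4.3. We construct a random embedding that is good with positive probability.

*Step 1: a graph on the aircraft.* For $e\in[p]^2$, let $\Xi(e)$ be the set of sites $\xi$ for which $(e,\xi)$ is switchable. Call $e,e'$ *compatible* if
$$|\Xi(e)\cap\Xi(e')|\ge\tfrac12\theta^3|\Xi|.$$
For a uniform site $\xi$, put $G_\xi=\{e:\xi\in\Xi(e)\}$. Let $Z_\xi$ count the ordered incompatible pairs in $G_\xi$. Then $\mathbb E|G_\xi|^2\ge\theta^2p^4$ and $\mathbb EZ_\xi\le\theta^3p^4/2$. So some $\xi$ satisfies $|G_\xi|^2-Z_\xi/\theta\ge\theta^2p^4/2$. In particular,
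$$|G_\xi|\ge\theta p^2/2,\qquad Z_\xi\le\theta|G_\xi|^2.$$

View $G_\xi$ as a bipartite graph on two copies of $[p]$. Repeatedly delete vertices of degree less than $\theta p/8$. This removes at most half of the edges. The remaining graph $G$ has at least $\theta p^2/4$ edges and minimum degree at least $\theta p/8$. Two independent uniform edges of $G$ are incompatible with probability at most $4\theta$.

*Step 2: the random embedding.* Map each component of $\Gamma$ independently into $G$, respecting the two colors. A root is sent to a vertex of its color with probability proportional to the degree. Each further agent is sent to a uniform neighbor of the image of its parent. Then every side is mapped to a uniform edge of $G$. A component has at most nine agents, so each outcome for it is at most $(8/\theta)^9$ times as likely as under independent uniform choices in $[p]$.

Given these choices, select the sites independently. Let the sides of a switch $X$ be mapped to $e$ and $e'$. If they are compatible, choose $\xi_X$ uniformly in $\Xi(e)\cap\Xi(e')$. The pieces of both sides then lie in $R$. Otherwise, call $X$ *lost* and choose $\xi_X$ uniformly in $\Xi$. In both cases, each site has probability at most $2\theta^{-3}/|\Xi|$.

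By (S2), $e$ and $e'$ are independent, so $X$ is lost with probability at most $4\theta$. An agent is spoiled with probability at most $\binom82\cdot2\theta^{-3}/B\le\theta$. The expected total number of lost switches and spoiled agents is thus at most $5\theta C_1m\le\gamma m/8$. With probability at least $3/4$, this number is at most $\gamma m/2$.

*Step 3: extending the pieces.* Fix $u$. Go through the at most $\ell_0$ sides of $S(u)$ in a fixed order, starting with $F=\emptyset$ and $\ell=\ell_0$. We maintain that $R$ is $\ell$-safe at $F$. Let $\omega$ be the piece of the current side.

- If $\omega\notin R$, skip it. Its switch is lost.
- If $\omega\in R$ and $R$ is $(\ell-1)$-safe at $F\cup\{\omega\}$, add $\omega$ to $F$ and decrease $\ell$ by one.
- Otherwise, skip it and say that the side *fails*.

The final set $F$ is extendable. At each step, the pieces that would cause a failure form a set of size at most $\eta|\Omega|$, determined by the earlier pieces.

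Fix a set $U$ of $r$ sides in $S(u)$. To bound the probability that they all fail, compare with a modified experiment. In every component of $\Gamma$ that contains a side from $U$, choose the aircraft independently and uniformly in $[p]$. For every switch with a side in such a component, choose the site independently and uniformly in $\Xi$. Make all other choices as before.

At most $r$ components and $8r$ switches are affected. Hence every outcome is at most
$$\big((8/\theta)^9(2/\theta^3)^8\big)^r\le K^{365r}$$
times as likely in the original experiment as in the modified one.

By (S3), the sides in $S(u)$ share no agent and no switch. In the modified experiment, no site depends on an agent of $U$. So the pieces of $U$ are uniform in $\Omega$, mutually independent, and independent of the other pieces of $S(u)$. They therefore all fail with probability at most $\eta^r$. In the original experiment, this probability is at most $K^{365r}\eta^r=K^{-r}$.

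Take $r=\lceil\gamma m/2\rceil$. There are at most $2^{3m}$ assignments $u$, and at most $2^{C_1m}$ sets $U$ for each. The probability that some $u$ has $r$ failing sides is at most
$$2^{(3+C_1)m}K^{-\gamma m/2}\le1/4.$$
Together with Step 2, this shows that the embedding is good with probability at least $1/2$. □

### 4.3. Completing the Proofs

We keep the constant $q$ from Lemma 4.1.

*Proof of Theorem 3.4.* Let $m$ be the least admissible number with $2^{c_1m}>2^t+2$. Then $m\le C_2t$ for a constant $C_2$, and so $B\ge K^{400}m$. Suppose that the formulation has $k$ integer variables, with $(C_0q)^k\le K^{\varepsilon p}$. Then the largest class from Lemma 2.2 satisfies the hypothesis of Proposition 4.2. Lemma 4.1 with $\nu=1$ gives $2^t+2\ge2^{c_1m}$, a contradiction. Hence $k>\varepsilon p\log K/\log(C_0q)$. □

*Proof of Theorem 3.1.* By taking $c$ small, we may assume that $n$ and $n/t$ are large. Let $k$ be the number of integer variables.

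We first show that $k=\Omega(n)$. By Lemma 3.3, we have a formulation of $\mathcal B(B,2,1)$ with $B=\lfloor n/2\rfloor$. Let $m=\Omega(n)$ be the largest admissible number with $C_1m\le B$. Embed the agents injectively and put the switches in different blocks. By (S3), the pieces of each $S(u)$ fill distinct blocks with distinct aircraft, so they extend to a block schedule. The embedding is therefore good for the union of all classes. Lemma 4.1 gives
$$(C_0q)^k(2^t+2)\ge2^{c_1m}.$$
Since $t\le cn$, it follows that $k=\Omega(n)$.

Now put
$$K^*=\min\Big\{(d+1)^N,\ \big(n/(2C_2t)\big)^{1/401}\Big\}.$$
Then $\log K^*=\Theta(\min\{N\log(d+1),\log(n/t)\})$. If $K^*<K_0^2$, the linear bound already proves the theorem.

Otherwise, let $h=\min\{d+1,\lfloor K^*\rfloor\}$, and let $N'$ be the largest integer with $h^{N'}\le K^*$. Then $1\le N'\le N$, and $K=h^{N'}$ satisfies $K_0\le\sqrt{K^*}\le K\le K^*$. Moreover,
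$$B=\lfloor n/h\rfloor\ge n/(2K^*)\ge C_2K^{400}t.$$
Lemma 3.3 and Theorem 3.4 give $k\ge c_2Bh\log K\ge\frac{c_2}{4}\,n\log K^*$. □

## 5. Other Resource-Constrained Assignment Problems

Block schedules with one scenario occur in several standard models. In each case below, the polytope is the convex hull of the feasible solutions in the usual assignment or edge variables.

**Corollary 5.1.** *Fix $0<\alpha<1$. For all large $n$, every linear or semidefinite formulation of size at most $2^{n^{1-\alpha}}$ needs $\Omega_\alpha(n\log n)$ integer variables for each of the following polytopes:*

*a) the axial three-index assignment polytope of order $n$;*

*b) the polytope of some multiple knapsack instance, and hence of some generalized assignment instance, with at most $n$ knapsacks and $2n$ items;*

*c) the polytope of some capacitated vehicle routing instance on a complete undirected graph, with at most $n$ vehicles and $3n$ customers.*

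*For all instances of these dimensions, $O(n\log n)$ binary variables suffice at polynomial size.*

*Proof.* Put $t=n^{1-\alpha}$, $h=\lfloor n^{\alpha/402}\rfloor$, $B=\lfloor n/h\rfloor$ and $p=Bh$. Theorem 3.4 gives the bound for $\mathcal B(B,h,1)$. We obtain this polytope as a projection of a face in each case.

a) Interpret the three indices as an aircraft and its two windows. Fix the triples $(i,i,i)$ for $i>p$, and forbid the remaining triples whose windows lie in different blocks. Project onto the two aircraft–window marginals.

b) Take $p$ knapsacks of capacity $12B$, one for each aircraft. The items are the windows of both stages. A window in block $\beta$ has weight $4B+\beta$ in stage $0$ and weight $8B-\beta$ in stage $1$. A set of items weighs exactly $12B$ if and only if it consists of one window from each stage, both in the same block. So the face on which all knapsacks are full is $\mathcal B(B,h,1)$.

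c) The customers are the items from b), with their weights as demands, and the $p$ aircraft, with demand one. Take $p$ vehicles of capacity $12B+1$. The total demand forces every vehicle to be full. Restrict to the face that uses only depot–window and window–aircraft edges. A route with one window is not full, and a route with three or more is overloaded. So each route visits one aircraft between two windows of total weight $12B$. Project onto the window–aircraft edges.

For the upper bounds, use the encoding of Section 3.1. In a), encode the pair chosen by each first index. In b), encode the knapsack of each item, allowing an entry for unpacked items. In c), take the directed single-commodity flow model [17] and encode the successor of each customer. □

## Conclusions

For two-stage assignment with unit capacities and one rescheduling constraint per aircraft and scenario, we have determined the number of integer variables that small formulations need, up to a constant factor. Unbounded integer variables and semidefinite constraints improve on simple binary encodings by at most a constant factor. With one scenario, this holds for all sizes from polynomial to $2^{cn}$. The constants in the proof are far too small to guide the choice of a model for instances of practical size.

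Some cases are not covered. Our bounds need not match when $N$ grows and $t=n^{1-o(1)}$. We do not determine the dependence on large window capacities, or treat the variants in [1] in which many aircraft share one resource constraint. The argument also gives no superlinear bound for the traveling salesman polytope.
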